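# Effective Sample Size Curves of Moreau-Yosida Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreau-Yosida (MY) importance sampling estimates expectations under a log-concave density by reweighting a Markov chain that targets a smoothed version of it. The smoothing parameter $\lambda$ is tuned until the relative effective sample size lies in the window $[0.4,0.8]$. We ask what the effective sample size can look like as a function of $\lambda$. It decreases for Gaussian targets, but for a group lasso posterior it can fall below $0.4$ and return almost to $1$. In high dimensions it can follow any continuous curve that starts at $1$. We then determine how much of this behavior is possible in dimension $d$. The curve can fall below the window and climb back above it at most order $d^{1/4}$ times, and two values of $\lambda$ that satisfy the tuning rule differ by a factor of at most order $d$. Both orders are attained. The upper bounds hold for every log-concave target, and $d$ can be replaced in them by a quantity estimated from the chain.

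## 1 Introduction

Gradient-based Markov chain Monte Carlo (MCMC) requires a smooth target, and many Bayesian posteriors are not smooth. Consider a density

$$\pi(x)\propto e^{-\psi(x)},\qquad x\in\mathbb R^d,$$

where $\psi$ is convex. Following Pereyra (2016), proximal MCMC methods replace $\psi$ by its Moreau-Yosida envelope $\psi^\lambda$, whose gradient is $1/\lambda$-Lipschitz. Shukla, Vats and Chi (2025) run a chain for $\pi^\lambda\propto e^{-\psi^\lambda}$ and remove the bias by importance sampling. Their estimator, MY-IS, has bounded weights for every $\lambda$.

The efficiency of MY-IS depends on $\lambda$. Shukla et al. (2025) describe a tradeoff in which a larger $\lambda$ helps the chain and degrades the weights. They recommend adjusting $\lambda$ until the effective sample size $n_e$ of Kong (1992) satisfies $n_e/n\in[0.4,0.8]$. In their toy examples $n_e/n$ decreases with $\lambda$, so the rule selects a single interval. Must smoothing more always degrade the weights? If not, how well does the rule determine $\lambda$?

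Existing comparisons of $\pi^\lambda$ with $\pi$ do not answer these questions. Durmus et al. (2018) bound the total variation error for Lipschitz penalties, and Brosse et al. (2017) do so for convex constraints. Sun (2026) covers both cases by bounding the ratio of normalizing constants in terms of a weighted perimeter. These bounds show that a small $\lambda$ is safe, but they do not describe what happens once the discrepancy has become substantial. Habring et al. (2025) anneal along the path $\lambda\mapsto\pi^\lambda$ and study its continuity. To our knowledge, the shape of the effective sample size curve has not been studied beyond examples.

We show that the shape is unrestricted when the dimension is unrestricted. In dimension $d$, the worst-case number of returns through the window is of order $d^{1/4}$, and the worst-case ratio of two values satisfying the rule is of order $d$. The upper bounds require no smoothness, strong convexity or bound on the support.

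Section 2 sets up the problem, and Section 3 constructs non-monotone curves. Section 4 presents the sharp bounds and their use in tuning. Section 5 discusses what remains open. Proofs are collected in the appendices.

## 2 Effective sample size

Throughout, a *target* is a density $\pi\propto e^{-\psi}$ with $\psi:\mathbb R^d\to(-\infty,\infty]$ closed and convex and $0<\int e^{-\psi}<\infty$. For $\lambda>0$ let

$$\psi^\lambda(x)=\min_y\Big\{\psi(y)+\frac{\|x-y\|^2}{2\lambda}\Big\},$$

with minimizer $\operatorname{prox}^\lambda_\psi(x)$, and set $\psi^0=\psi$. Write $Z_\lambda=\int e^{-\psi^\lambda}$ and $\pi^\lambda=e^{-\psi^\lambda}/Z_\lambda$. The importance weights are $w^\lambda=e^{\psi^\lambda-\psi}\le1$.

**Definition 1.** The *effective sample size curve* of $\pi$ is

$$\rho(\lambda)=\frac{(\mathbb E_{\pi^\lambda}w^\lambda)^2}{\mathbb E_{\pi^\lambda}(w^\lambda)^2}=\Big(\int\frac{\pi^2}{\pi^\lambda}\Big)^{-1}=\frac{Z_0^2}{Z_\lambda\int e^{-2\psi+\psi^\lambda}}.\tag{1}$$

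For any $\pi^\lambda$-ergodic chain, $n_e/n\to\rho(\lambda)$ almost surely. The curve is continuous, takes values in $(0,1]$ and has $\rho(0)=1$. We also use

$$\mu(\lambda)=\mathbb E_{\pi^\lambda}w^\lambda=\frac{Z_0}{Z_\lambda},\qquad I(\lambda)=\mathbb E_{\pi^\lambda}\|\nabla\psi^\lambda\|^2,\qquad m(\lambda)=\lambda I(\lambda).$$

All three are estimated by averaging quantities that the sampler already computes. The Fisher information $I(\lambda)$ also equals $\mathbb E_{\pi^\lambda}\Delta\psi^\lambda$. Xin and Zhang (2026) use an averaged curvature of this kind to analyze unadjusted Langevin sampling.

**Proposition 1.** For every target the following hold.

(a) $\log Z_\lambda$ is concave on $[0,\infty)$, with derivative $I(\lambda)/2$ for $\lambda>0$. In particular, $I$ is nonincreasing.

(b) $m(\lambda)\le\min\{d,\ 2\log(1/\mu(\lambda))\}$ and $\rho(\lambda)\ge\mu(\lambda)$.

(c) Suppose that, after a translation and a rotation, $\psi(x)=\sum_j\psi_j(\|x_j\|)$ for a partition of $x$ into blocks $x_j$. Then $\rho$ is nonincreasing.

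*Proof.* See Appendix A.

Part (c) covers all Gaussian targets and the toy examples of Shukla et al. (2025).

## 3 Non-monotone curves

### 3.1 A group lasso posterior

Let $x=(z,u)\in\mathbb R^q\times\mathbb R^k$ have a weighted group lasso prior with a single group. Suppose that $y\sim N(u,\tfrac32\mathbb I_k)$ is observed to be $0$, and that the posterior potential is

$$\psi(z,u)=\sqrt q\,\Big(\|z\|^2+\frac{\|u\|^2}{6}\Big)^{1/2}+\frac{\|u\|^2}{3}.\tag{2}$$

**Proposition 2.** For the target (2) with $k$ fixed,

$$\limsup_{q\to\infty}\rho(0.5)\le(24/25)^{k/2}\qquad\text{and}\qquad\lim_{q\to\infty}\rho(0.95)=1.$$

*Proof.* See Appendix B.

For $k=50$ the first bound is below $0.37$. A user who increases $\lambda$ and stops inside the window therefore misses a value with more smoothing and almost constant weights.

### 3.2 Arbitrary curves

**Theorem 1.** Let $r:[0,1/2]\to[0,1]$ be continuous with $r(0)=1$, and let $\delta>0$. For all sufficiently large $d$, there is a target on $\mathbb R^d$ with

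$$\sup_{0\le\lambda\le1/2}|\rho(\lambda)-r(\lambda)|\le\delta.$$

*Proof.* See Appendix C.

Rescaling $x$ replaces $[0,1/2]$ by any interval $[0,\Lambda]$.

The mechanism is visible in the density proportional to $e^{-\sqrt q\|z\|}$ on $\mathbb R^q$. Its mass lies in a shell of radius $\sqrt q$ and width of order one. For $\lambda<1$, the envelope changes the potential on this shell only by a constant. The proximal map, however, carries the shell to radius $(1-\lambda)\sqrt q$. If the potential is perturbed, the envelope picks up the perturbation on that inner shell, where $\pi$ has almost no mass. Different values of $\lambda$ use different shells, and we can prescribe what is found on each.

To make this precise, let $(z,u)\in\mathbb R^q\times\mathbb R$, write $t_+=\max(t,0)$, and consider

$$\psi(z,u)=\sqrt q\,\|z\|+|\varepsilon u-a(t)|+\frac{\varepsilon\sqrt q}{2}\,t_+^2,\qquad t=1-\frac{\|z\|}{\sqrt q}.\tag{3}$$

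Set $G(a)=\frac23e^{|a|}+\frac13e^{-2|a|}$. Let $\Xi(\lambda)=\int z_1^2\,\pi^2/\pi^\lambda$, which is the asymptotic variance of the MY-IS estimator of $\mathbb E_\pi z_1=0$ under iid sampling from $\pi^\lambda$.

**Proposition 3.** For every $\delta>0$ there are $\varepsilon\in(0,1/2]$ and $q_0$ with the following property. Let $q\ge q_0$, and let $a:(-\infty,1]\to\mathbb R$ vanish on $(-\infty,0]$ and have an $\varepsilon\sqrt q$-Lipschitz derivative. Then (3) defines a target, and for all $\lambda\in[0,1/2]$,

$$e^{-\delta}\le\rho(\lambda)\,G(a(\lambda))\le e^{\delta},\qquad e^{-\delta}\le\frac{\Xi(\lambda)}{G(a(\lambda))}\le e^\delta.$$

*Proof.* See Appendix C.

Thus the variance of the iid estimator oscillates along with the diagnostic.

**Remark 1.** Fix $\lambda_*\in(0,1/2)$ and take $a(t)=\varepsilon\sqrt q\,t_+^2(t-\lambda_*)/6$. Then $\rho(\lambda_*)\ge e^{-\delta}$, while $\rho$ is exponentially small in $\sqrt d$ at every other fixed point of $(0,1/2]$. The peak at $\lambda_*$ has width of order $d^{-1/2}$, so a grid search can easily miss it.

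**Remark 2.** For Gaussian targets, $\pi^\lambda$ is at least as well conditioned as $\pi$. This also fails in general. For $\psi(z,u)=\sqrt q\|z\|+\frac12\max\{|u|,\sqrt q\,t_+^2\}$, the covariance matrix of $\pi$ has bounded condition number, while that of $\pi^{1/2}$ has condition number of order $d$. See Appendix C.

## 4 Sharp bounds in fixed dimension

### 4.1 Dimension-free inequalities

The Fisher information limits how the curve can move.

**Theorem 2.** For every target the following hold.

(a) If $0<\lambda<\lambda'$, then

$$\sqrt{I(\lambda)}-\sqrt{I(\lambda')}\le\frac{2}{\sqrt{\lambda\,\rho(\lambda)\rho(\lambda')}}.$$

(b) If $0<\lambda<s<\lambda'$, then

$$\rho(s)\ge\min\{\rho(\lambda),\rho(\lambda')\}\exp\Big\{-\frac{(\lambda'-\lambda)(I(\lambda)-I(\lambda'))}{8}\Big\}.$$

(c) If $s,\lambda>0$ and $K=\frac4{\rho(\lambda)}\log\frac4{\rho(\lambda)}$, then

$$\frac1{\rho(s)}\le\int_0^\infty r\exp\Big\{-\frac{r^2}2+Kr\sqrt{sI(\lambda)}\Big\}\,dr.$$

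*Proof.* See Appendix D.

By (b), every dip of the curve requires a drop in Fisher information. By (a), the total drop is limited as long as the curve keeps recovering. Part (c) rules out dips at very small scales.

In the rest of this section, fix a window $[\alpha,\beta]$ with $0<\alpha<\beta<1$. The positive constants $c,C_1,C_2,C_3$ depend only on $\alpha$ and $\beta$.

### 4.2 Range of the tuning rule

**Theorem 3.**

(a) For every target on $\mathbb R^d$ and all $s,\lambda>0$ with $\rho(s)\le\beta$ and $\rho(\lambda)\ge\alpha$,

$$\lambda/s\le C_1m(\lambda)\le C_1d.$$

(b) For all sufficiently large $d$, there is a target on $\mathbb R^d$ with $\rho(\lambda)\in[\alpha,\beta]$ for every $\lambda\in[C_2/d,\,1/2]$.

*Proof.* See Appendix E.

For comparison, the standard Gaussian has $\rho(\lambda)=\{1-\lambda^2/(1+\lambda)^2\}^{d/2}$. For large $d$, the window $[0.4,0.8]$ then fixes $\lambda$ within a factor of about two. The difference matters because Shukla et al. (2025) establish geometric ergodicity of their Langevin chain for step sizes $h\le2\lambda$. An ambiguity of order $d$ in $\lambda$ is an ambiguity of order $d$ in that limit.

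### 4.3 Number of returns

**Definition 2.** The curve makes $N$ *returns* if there are $0<\lambda_0<s_1<\lambda_1<\dots<s_N<\lambda_N$ with $\rho(\lambda_i)\ge\beta$ and $\rho(s_i)\le\alpha$ for all $i$.

**Theorem 4.**

(a) If the curve of a target on $\mathbb R^d$ makes $N$ returns, then

$$N\le C_3\,m(\lambda_N)^{1/4}\le C_3\,d^{1/4}.$$

(b) For all sufficiently large $d$, there is a target on $\mathbb R^d$ whose curve makes at least $c\,d^{1/4}$ returns.

*Proof.* See Appendix F.

The count in (a) is over all of $(0,\infty)$, and no logarithmic factor is lost.

### 4.4 Tuning

These results suggest recording $I(\lambda)$ alongside $n_e/n$ in each pilot run. Suppose that $\rho(\lambda)\in[\alpha,\beta]$. Up to the Monte Carlo error of the pilot runs, three checks are then available.

1. Every smaller value satisfying the rule is within a factor $C_1m(\lambda)$ of $\lambda$. By Proposition 1(b), this factor is at most $2C_1\log(1/\mu(\lambda))$, so it is moderate unless the average unnormalized weight is very small.

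2. Let $\lambda'>\lambda$. If
$$\sqrt{I(\lambda)}-\sqrt{I(\lambda')}>\frac{2}{\alpha\sqrt\lambda}\qquad\text{or}\qquad\lambda I(\lambda')<\frac1{C_1},$$
then $\rho<\alpha$ on all of $[\lambda',\infty)$. This follows from Theorems 2(a) and 3(a), since $I$ is nonincreasing. The second condition holds after at most $1+\log_2(C_1d)$ doublings of $\lambda$. A small value of $\rho(\lambda')$ alone permits no such conclusion.

3. Theorem 2(b) bounds the depth of any dip between two pilot runs.

## 5 Discussion

The effective sample size of MY-IS need not measure how much a target has been smoothed. It can follow any curve, and Theorems 3 and 4 give the exact order of the resulting ambiguity in dimension $d$.

Our results concern the weights, so they apply to any ergodic sampler. They do not describe the autocorrelation of the chain, which also enters the variance of MY-IS. The extremal targets are constructed for the purpose, and we have not optimized constants. Proposition 2 shows that non-monotonicity occurs in a standard family of models, but we do not know whether it occurs for trendfiltering or nuclear-norm posteriors. The smallest dimension in which $\rho$ can increase is also open.

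## Appendix A. Proof of Proposition 1

We use the following standard facts throughout.

* The envelope $\psi^\lambda$ is convex with $1/\lambda$-Lipschitz gradient, increases to $\psi$ as $\lambda\downarrow0$, and satisfies $\partial_\lambda\psi^\lambda=-\frac12\|\nabla\psi^\lambda\|^2$ (Rockafellar and Wets, 1998; Habring et al., 2025).
* A target satisfies $\psi(x)\ge b\|x\|-b'$ for some $b>0$ and $b'$. Hence $\psi^\lambda(x)\ge b\|x\|-b'-\lambda b^2/2$. Since gradients grow at most linearly, this justifies the differentiations and integrations by parts below.
* The Prékopa-Leindler inequality states that if nonnegative measurable functions satisfy $h((1-\theta)x+\theta y)\ge f(x)^{1-\theta}g(y)^\theta$ for some $\theta\in(0,1)$ and all $x,y$, then $\int h\ge(\int f)^{1-\theta}(\int g)^\theta$. In particular, marginals of log-concave functions are log-concave (Prékopa, 1973).

(a) The function $\psi(y)+\|x-y\|^2/(2\lambda)$ is jointly convex in $(x,y,\lambda)$. Thus $\psi^\lambda(x)$ is jointly convex in $(x,\lambda)$, and $\log Z_\lambda$ is concave. Continuity at $0$ follows by dominated convergence, and the derivative follows from the formula for $\partial_\lambda\psi^\lambda$. Alonso-Gutiérrez et al. (2021) use Prékopa-Leindler similarly for the Wills functional, which corresponds to uniform targets.

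(b) Integration by parts gives $I(\lambda)=\mathbb E_{\pi^\lambda}\Delta\psi^\lambda\le d/\lambda$. Concavity gives $\lambda I(\lambda)/2\le\log(Z_\lambda/Z_0)$. Finally, $(w^\lambda)^2\le w^\lambda$ gives $\rho\ge\mu$.

(c) The curve is a product over blocks, so it suffices to treat a radial $\psi$. Each $\psi^s$ is then radial and convex, so $\|\nabla\psi^s(x)\|$ is nondecreasing in $\|x\|$. Hence $w^\lambda=\exp\{-\frac12\int_0^\lambda\|\nabla\psi^s\|^2ds\}$ is nonincreasing in $\|x\|$. Differentiating (1) and applying Chebyshev's association inequality,

$$\frac{d}{d\lambda}\log\rho(\lambda)=\frac{\operatorname{Cov}_{\pi^\lambda}\big((w^\lambda)^2,\|\nabla\psi^\lambda\|^2\big)}{2\,\mathbb E_{\pi^\lambda}(w^\lambda)^2}\le0.\qquad\square$$

## Appendix B. Proof of Proposition 2

All our examples perturb $\phi(z)=\sqrt q\|z\|$ on $\mathbb R^q$. Its proximal map shrinks $z$ to norm $(\|z\|-\lambda\sqrt q)_+$, and

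$$\phi^\lambda=\phi-\frac{q\lambda}2+Q_\lambda,\qquad Q_\lambda(z)=\frac{(\lambda\sqrt q-\|z\|)_+^2}{2\lambda},\qquad Q_0=0.$$

Note that $Q_\lambda$ is nondecreasing in $\lambda$. Let $\mathbb E_\phi$ denote expectation under the density proportional to $e^{-\phi}$, and put $W=\|z\|-\sqrt q$.

**Lemma 1.** Fix $\lambda<1$ and $b\ge0$. As $q\to\infty$, $W$ converges in law to $N(0,1)$ and $\Pr(Q_\lambda>0)\to0$. Moreover, $e^{b|W|+Q_\lambda}$ is uniformly integrable over all large $q$.

*Proof.* The variable $\sqrt q\|z\|$ is Gamma$(q,1)$. Hence for $s<\sqrt q$,

$$\mathbb E_\phi e^{sW}=e^{-s\sqrt q}(1-s/\sqrt q)^{-q}.$$

This converges to $e^{s^2/2}$ for every $s$, and it is at most $e^{s^2/2}$ for $s\le0$. The first fact gives the normal limit and bounds every fixed exponential moment for large $q$. The second gives $\Pr(W\le-w)\le e^{-w^2/2}$ for $w\ge0$.

Now $Q_\lambda>0$ requires $W<-(1-\lambda)\sqrt q$, which has vanishing probability. Also $\lambda\sqrt q-\|z\|\le-\lambda W$, so $Q_\lambda\le\lambda(-W)_+^2/2$. Thus $e^{Q_\lambda}$ is bounded in $L^p$ for every $p<1/\lambda$, and Hölder's inequality completes the proof. $\square$

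*Proof of Proposition 2.* Let $\tau(t)=6t/(1+4t)$, so that $0<\tau<3/2$ for $t>0$. The identity $\sqrt q\,r=\inf_{t>0}\{qt/2+r^2/(2t)\}$ writes (2) as an infimum of quadratics. Taking the envelope of each quadratic gives, for $\lambda\ge0$,

$$\psi^\lambda(z,u)=\inf_{t>0}\Big\{\frac{qt}2+\frac{\|z\|^2}{2(t+\lambda)}+\frac{\|u\|^2}{2(\tau(t)+\lambda)}\Big\}.$$

Therefore $E_\lambda:=\psi^\lambda-\phi+q\lambda/2$ satisfies

$$E_\lambda=\inf_{t>0}\Big\{\frac{(\sqrt q\,(t+\lambda-1)-W)^2}{2(t+\lambda)}+\frac{\|u\|^2}{2(\tau(t)+\lambda)}\Big\}.$$

Fix $\lambda<1$ and let $(W,u)$ range over a bounded set. The first term vanishes at $t=1-\lambda+W/\sqrt q$. As $q\to\infty$, it diverges uniformly outside any neighborhood of $1-\lambda$. Hence, uniformly on such sets,

$$E_\lambda\to\frac{\|u\|^2}{2v_\lambda},\qquad v_\lambda=\tau(1-\lambda)+\lambda.$$

The infimum of the first term alone is $Q_\lambda$. So everywhere $E_\lambda\ge\|u\|^2/(3+2\lambda)$, and $E_\lambda\le Q_\lambda+\|u\|^2/(2\lambda)$ when $\lambda>0$. By (1),

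$$\rho(\lambda)=\frac{\big(\int\mathbb E_\phi e^{-E_0}du\big)^2}{\int\mathbb E_\phi e^{-E_\lambda}du\ \int\mathbb E_\phi e^{-2E_0+E_\lambda}du}.$$

Apply dominated convergence to the first two integrals and Fatou's lemma to the third. Evaluating the limiting Gaussian integrals gives, for $\lambda\in\{0.5,0.95\}$,

$$\limsup_{q\to\infty}\rho(\lambda)\le\{1-(1-v_0/v_\lambda)^2\}^{k/2}.$$

For $\lambda=0.95$, the third integrand is at most $\exp\{Q_\lambda-(\frac23-\frac{10}{19})\|u\|^2\}$. By Lemma 1 that integral then converges as well, and the bound is a limit. The result follows from $v_0=v_{0.95}=6/5$ and $v_{0.5}=3/2$. $\square$

## Appendix C. Proofs of Proposition 3 and Theorem 1

**Lemma 2.** Let $0<\varepsilon\le1/2$. Let $h(t,v)$ be convex on $(-\infty,1]\times\mathbb R$, $2\varepsilon\sqrt q$-Lipschitz in $t$ and $1$-Lipschitz in $v$. Then $\psi(z,u)=\phi(z)+h(1-\|z\|/\sqrt q,\varepsilon u)$ is convex, and for $0\le\lambda\le1/2$,

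$$\psi^\lambda(z,u)=\phi(z)+h(\lambda,\varepsilon u)-\frac{q\lambda}2+Q_\lambda(z)+e_\lambda(z,u),\qquad|e_\lambda|\le2\varepsilon(1+|W|).\tag{4}$$

*Proof.* The function $(r,u)\mapsto\sqrt q\,r+h(1-r/\sqrt q,\varepsilon u)$ is convex. It is nondecreasing in $r\ge0$ because $\sqrt q\ge2\varepsilon$. Substituting $r=\|z\|$ shows that $\psi$ is convex.

Write $x=(z,u)$ and regard $\phi$ as a function of $x$. Then $f=\psi-\phi$ is $\sqrt5\,\varepsilon$-Lipschitz. For $\lambda>0$, let $\bar x=\operatorname{prox}^\lambda_\phi(x)$. Strong convexity gives

$$\phi(y)+\frac{\|y-x\|^2}{2\lambda}\ge\phi^\lambda(x)+\frac{\|y-\bar x\|^2}{2\lambda},$$

with equality at $y=\bar x$. Adding $f(y)$ and minimizing over $y$,

$$f(\bar x)-\tfrac52\lambda\varepsilon^2\le\psi^\lambda(x)-\phi^\lambda(x)\le f(\bar x).$$

This also holds for $\lambda=0$ with $\bar x=x$. Now $f(\bar x)=h(\bar t,\varepsilon u)$, where $\bar t=1-(1-\lambda+W/\sqrt q)_+$. Since $|\bar t-\lambda|\le|W|/\sqrt q$, we have $|f(\bar x)-h(\lambda,\varepsilon u)|\le2\varepsilon|W|$. Finally, $\frac52\lambda\varepsilon^2\le2\varepsilon$. $\square$

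*Proof of Proposition 3.* Take

$$h(t,v)=\max_{\pm}\big\{\pm(v-a(t))+\varepsilon\sqrt q\,t_+^2/2\big\}.$$

Both functions in the maximum are convex by the assumption on $a$. Also $|a'|\le\varepsilon\sqrt q$. Thus Lemma 2 applies, and (4) with Lemma 1 shows that $e^{-\psi}$ is integrable for large $q$.

Substitute (4) into (1). Terms depending only on $\lambda$ cancel. If $Q_\lambda$, $e_\lambda$ and $e_0$ were absent, then $1/\rho(\lambda)$ would equal

$$\frac12\int_{\mathbb R}e^{-2|v|+|v-a(\lambda)|}\,dv=G(a(\lambda)).$$

Restoring them multiplies each of the four integrals in (1), counting $Z_0$ twice, by a factor between $\mathbb E_\phi e^{-Y}$ and $\mathbb E_\phi e^{Y}$, where $Y=6\varepsilon(1+|W|)+Q_{1/2}$. These bounds depend on neither $a$ nor $\lambda$. By Lemma 1 they converge to $\mathbb Ee^{\mp6\varepsilon(1+|W_\infty|)}$, with $W_\infty$ standard normal. Choose $\varepsilon$ so that both limits lie in $[e^{-\delta/5},e^{\delta/5}]$, and then choose $q_0$ large. This proves the first claim.

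In $\Xi(\lambda)$, symmetry allows us to replace $z_1^2$ by $(1+W/\sqrt q)^2$. This factor tends to $1$ in probability and is at most $e^{2|W|}$. Inserting it does not change the limits above, which proves the second claim. $\square$

*Proof of Theorem 1.* We may assume $\delta<1$. The function $G$ is an increasing homeomorphism from $[0,\infty)$ to $[1,\infty)$. Hence $G^{-1}(1/\max\{r,\delta/3\})$ is continuous and vanishes at $0$. Approximate it uniformly on $[0,1/2]$ by a smooth $a$ vanishing on $(-\infty,0]$, closely enough that $|1/G(a)-r|\le2\delta/3$. Apply Proposition 3 with tolerance $\delta/3$ and $q=d-1$. Since $a$ is fixed, the condition on $a'$ holds for large $q$. Both $\rho$ and $1/G(a)$ are at most $1$, so they differ by at most $\delta/3$. $\square$

*Proof of Remark 2.* Apply Lemma 2 with $\varepsilon=1/2$ and $h(t,v)=\max\{|v|,\sqrt q\,t_+^2/2\}$. By symmetry, $\pi^\lambda$ is centered with diagonal covariance. By (4) and Lemma 1, its second moments are within constant factors of those of the product density proportional to $e^{-\phi(z)-h(\lambda,u/2)}$. Thus each $z_i$ has variance of order $1$. The variance of $u$ is of order $1$ at $\lambda=0$ and of order $q$ at $\lambda=1/2$. $\square$

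## Appendix D. Proof of Theorem 2

The next lemma rests on the fact that the square root of a smooth log-concave density is an approximate eigenfunction of the Laplacian. Two such functions with distant eigenvalues are nearly orthogonal.

**Lemma 3.** For $i=1,2$, let $p_i\propto e^{-V_i}$ be a density on $\mathbb R^d$, with $V_i$ convex and $\nabla V_i$ $L$-Lipschitz. Let $I_i=\mathbb E_{p_i}\|\nabla V_i\|^2$. Then

$$\big|\sqrt{I_1}-\sqrt{I_2}\big|\int\sqrt{p_1p_2}\le2\sqrt L.$$

*Proof.* First suppose that each $V_i$ is smooth and strongly convex, with bounded third derivatives. Drop the index and put $g=\nabla V$, $H=\nabla^2V$, $S=\|g\|^2-\Delta V$ and $D=\mathbb E_p\langle Hg,g\rangle$.

Integration by parts gives $\mathbb E_p[fS]=\mathbb E_p\langle\nabla f,g\rangle$ for smooth $f$ such that $f$ and $\nabla f$ grow at most polynomially. It also gives $\mathbb E_p\langle\nabla\Delta V,g\rangle=D-\mathbb E_p\|H\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Taking $f=1$, $f=\|g\|^2$ and $f=S$,

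$$\mathbb E_pS=0,\qquad\mathbb E_p[\|g\|^2S]=2D,\qquad\mathbb E_pS^2=D+\mathbb E_p\|H\|_F^2.$$

The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}_pf\le\mathbb E_p\langle H^{-1}\nabla f,\nabla f\rangle$. It yields $\operatorname{Var}_p\|g\|^2\le4D$. Since $-4\Delta\sqrt p=(\|g\|^2-2S)\sqrt p$,

$$\begin{aligned}\big\|{-4}\Delta\sqrt p-I\sqrt p\big\|_{L^2}^2&=\operatorname{Var}_p(\|g\|^2-2S)\\&\le4D-8D+4\big(D+\mathbb E_p\|H\|_F^2\big)\le4L\,\mathbb E_p\Delta V=4LI.\end{aligned}$$

Let $R_i=-4\Delta\sqrt{p_i}-I_i\sqrt{p_i}$. The Laplacian is symmetric and $\|\sqrt{p_i}\|_{L^2}=1$, so

$$|I_1-I_2|\int\sqrt{p_1p_2}=\Big|\int R_2\sqrt{p_1}-\int R_1\sqrt{p_2}\Big|\le2\sqrt L\big(\sqrt{I_1}+\sqrt{I_2}\big).$$

Dividing by $\sqrt{I_1}+\sqrt{I_2}$ gives the claim.

In general, convolve $V_i$ with the $N(0,\eta\mathbb I_d)$ density and add $\eta\|x\|^2/2$. The new potentials satisfy the extra assumptions, with $L+\eta$ in place of $L$. They are at least $V_i$, and their gradients grow at most linearly, uniformly in $\eta\le1$. As $\eta\downarrow0$ they converge pointwise together with their gradients. Dominated convergence completes the proof. $\square$

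*Proof of Theorem 2(a).* Two applications of the Cauchy-Schwarz inequality give

$$1\le\int\sqrt{\pi^\lambda\pi^{\lambda'}}\ \int\frac{\pi^2}{\sqrt{\pi^\lambda\pi^{\lambda'}}}\le\frac{\int\sqrt{\pi^\lambda\pi^{\lambda'}}}{\sqrt{\rho(\lambda)\rho(\lambda')}}.$$

Now apply Lemma 3 with $L=1/\lambda$. $\square$

*Proof of Theorem 2(b).* By (1),

$$-\log\rho(s)=\log Z_s+\log\int e^{-2\psi+\psi^s}-2\log Z_0.$$

The second term is convex in $s$, by convexity of $s\mapsto\psi^s(x)$ and Hölder's inequality. It therefore lies below its chord on $[\lambda,\lambda']$. The first term is concave, so it lies below its tangents at $\lambda$ and $\lambda'$. Averaging the two tangent bounds shows that it exceeds its chord by at most

$$\frac{(s-\lambda)(\lambda'-s)}{\lambda'-\lambda}\cdot\frac{I(\lambda)-I(\lambda')}2\le\frac{(\lambda'-\lambda)(I(\lambda)-I(\lambda'))}8.$$

Adding the two bounds proves the claim. $\square$

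*Proof of Theorem 2(c).* Let $f=\min\{\pi,\pi^\lambda\}$ and $\delta=\rho(\lambda)/2$. By Cauchy-Schwarz on $\{\pi>0\}$,

$$1\le\int f\int\frac{\pi^2}{f}\le\Big(1+\frac1{\rho(\lambda)}\Big)\int f,$$

so $\int f\ge\delta$. Put $r_0=\delta/(2\sqrt{I(\lambda)})$ and define the log-concave functions

$$\pi_-(x)=\inf_{\|v\|\le r_0}\pi(x+v),\qquad\pi_r(x)=\sup_{\|v\|\le r}\pi(x+v).$$

We first bound $\int\pi_-$ from below. The surface area $\operatorname{per}(\cdot)$ is monotone under inclusion of bounded convex sets (Schneider, 2014). By the coarea formula, the points of such a set $A$ within distance $r_0$ of its boundary therefore have volume at most $r_0\operatorname{per}(A)$. Apply this to the convex sets $\{f>t\}\subset\{\pi^\lambda>t\}$ to obtain

$$\operatorname{vol}\{\pi_-\ge t\}\ge\operatorname{vol}\{f>t\}-r_0\operatorname{per}\{\pi^\lambda>t\}.$$

Integrating over $t>0$ and using the coarea formula again,

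$$\int\pi_-\ge\delta-r_0\int\|\nabla\pi^\lambda\|\ge\delta-r_0\sqrt{I(\lambda)}=\frac\delta2.$$

Next let $\theta=r/(r+r_0)$. For $\|v\|\le r$, log-concavity gives

$$\pi((1-\theta)x+\theta y)\ge\pi(x+v)^{1-\theta}\,\pi(y-r_0v/r)^\theta.$$

The left side is thus at least $\pi_r(x)^{1-\theta}\pi_-(y)^\theta$. By Prékopa-Leindler,

$$\int\pi_r\le(2/\delta)^{r/r_0}=\exp\{Kr\sqrt{I(\lambda)}\}.$$

We pass from balls to envelopes as in Sun (2026, Lemma 3.1). Since $e^{-\|v\|^2/(2s)}=\int_{\|v\|/\sqrt s}^\infty re^{-r^2/2}dr$,

$$\frac{e^{-\psi^s(x)}}{Z_0}=\sup_v\pi(x+v)e^{-\|v\|^2/(2s)}\le\int_0^\infty\pi_{r\sqrt s}(x)\,re^{-r^2/2}\,dr.$$

Integrate over $x$ and use $1/\rho(s)\le Z_s/Z_0$ from Proposition 1(b). $\square$

## Appendix E. Proof of Theorem 3

### E.1 Upper bound

The integral in Theorem 2(c) is a continuous increasing function of $K\sqrt{sI(\lambda)}$ that equals $1$ at $0$. If $\rho(\lambda)\ge\alpha$, then $K\le(4/\alpha)\log(4/\alpha)$. Hence $1/\rho(s)\ge1/\beta>1$ forces $sI(\lambda)\ge1/C_1$ for some $C_1=C_1(\alpha,\beta)$. Multiply by $\lambda/s$ and apply Proposition 1(b). $\square$

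### E.2 Lower bound

We cut a sphere with many independent random half-spaces, a device used by Nazarov (2003) for Gaussian perimeter. The cuts remove a constant fraction of the mass, but a small amount of smoothing fills them in.

Let $q=d$, $\gamma=(\alpha+\beta)/2$ and $\nu=\log(1/\gamma)$. Fix $\kappa\ge2$, to be chosen later. Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on the sphere of radius $\kappa$. Let $p=\Pr(\langle\zeta_1,\theta\rangle>1)$ for a unit vector $\theta$, so that $p\to0$ as $d\to\infty$. With $M=\lceil\nu/p\rceil$, define

$$\psi(x)=\sqrt d\,\max\Big\{\|x\|,\ \max_{i\le M}\langle\zeta_i,x\rangle\Big\},\qquad U=\{\theta:\|\theta\|=1,\ \langle\zeta_i,\theta\rangle\le1\text{ for all }i\le M\}.$$

Every realization of $\psi$ defines a target.

Draw $x$ independently from the density proportional to $e^{-\phi}$, and put $\theta=x/\|x\|$. Below, $\mathbb E_\phi$ averages over $x$ alone, while $\mathbb E$ and $\Pr$ also average over the $\zeta_i$. Let $T_i=d(\langle\zeta_i,\theta\rangle-1)$. Let $\eta_i$ be the unit vector along the component of $\zeta_i$ orthogonal to $\theta$. Given $\theta$, all the $T_i$ and $\eta_i$ are independent, and $\eta_i$ is uniform on the unit sphere of $\theta^\perp$.

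The density of $T_i$, divided by its value at $0$, is

$$\Big(1-\frac{2t/d+t^2/d^2}{\kappa^2-1}\Big)_+^{(d-3)/2}.$$

This converges to $e^{-t/(\kappa^2-1)}$ and is at most $e^{-(1-3/d)t/(\kappa^2-1)}$. By dominated convergence, for each real $t$,

$$M\Pr(T_1>t)\to\nu e^{-t/(\kappa^2-1)},\qquad M\,\mathbb E[e^{-T_1/2};T_1>0]\to\frac{2\nu}{\kappa^2+1}.\tag{5}$$

*Step 1: the size of $U$.* Let $\sigma$ be the uniform probability measure on the unit sphere. Then $\mathbb E\sigma(U)=(1-p)^M\to\gamma$. Changing one $\zeta_i$ changes $\sigma(U)$ by at most $p$. The Efron-Stein inequality gives $\operatorname{Var}\sigma(U)\le Mp^2\to0$.

*Step 2: the mass outside $U$.* Let

$$A=\psi-\phi=\frac{\|x\|}{\sqrt d}\max\{0,T_1,\dots,T_M\}.$$

Since $\Pr(\|x\|<\sqrt d/2)\to0$, (5) gives

$$\limsup_{d\to\infty}\mathbb E[e^{-A};\theta\notin U]\le\frac{2\nu}{\kappa^2+1}.$$

*Step 3: $d\cdot\operatorname{dist}(\theta,U)$ is bounded in probability.* For an integer $k\ge1$, let $J=\{i\le M:T_i>0\}$ and $J'=\{i\le M:T_i>-2\kappa k^2\}$. Consider the following events.

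(i) $|J|\le k$, and no $T_i$ lies in $(-1/k,0]\cup(k,\infty)$.

(ii) $|\langle\eta_i,\eta_j\rangle|\le d^{-1/4}$ for all distinct $i,j\in J'$.

By (5) and Markov's inequality, the limit superior of the probability that (i) fails tends to $0$ as $k\to\infty$. By Chebyshev's inequality, the expected number of pairs violating (ii) is at most $\{M\Pr(T_1>-2\kappa k^2)\}^2\sqrt d/(d-1)$. This tends to $0$ for fixed $k$.

On these two events, set $v=-(2k/d)\sum_{i\in J}\eta_i$. With $b_j=\{\kappa^2-(1+T_j/d)^2\}^{1/2}\le\kappa$,

$$d\big(\langle\zeta_j,\theta+v\rangle-1\big)=T_j-2kb_j\sum_{i\in J}\langle\eta_i,\eta_j\rangle.$$

For large $d$ this is nonpositive for every $j\le M$:

* If $j\in J$, then $T_j\le k$, $b_j\ge1$, and the sum is at least $1/2$.
* If $j\in J'\setminus J$, then $T_j\le-1/k$, and the second term is at most $2\kappa k^2d^{-1/4}$ in absolute value.
* If $j\notin J'$, then $T_j\le-2\kappa k^2$, and the second term is at most $2\kappa k^2$ in absolute value.

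Since $v\perp\theta$, we have $\|\theta+v\|\ge1$. Hence $(\theta+v)/\|\theta+v\|$ belongs to $U$. Its distance from $\theta$ is at most $\|v\|\le2k^2/d$, which proves the claim.

*Step 4: the envelope.* Let $B_\lambda=\psi^\lambda-\phi^\lambda\ge0$ and $\bar x=\operatorname{prox}^\lambda_\phi(x)$. Using $\bar x$ as a candidate in the definition of $\psi^\lambda$ gives $B_\lambda(x)\le A(\bar x)\le A(x)$.

For $\theta'\in U$, the candidate $y=\|\bar x\|\theta'$ satisfies $\psi(y)=\phi(\bar x)$ and

$$\|x-y\|^2=\|x-\bar x\|^2+\|x\|\|\bar x\|\,\|\theta-\theta'\|^2.$$

Therefore, for all $\lambda\ge C_2/d$,

$$B_\lambda\le B:=\frac{\|x\|^2}{d}\cdot\frac{\{d\cdot\operatorname{dist}(\theta,U)\}^2}{2C_2}.$$

*Step 5: conclusion.* By (1),

$$\rho(\lambda)=\frac{(\mathbb E_\phi e^{-A})^2}{\mathbb E_\phi e^{-B_\lambda-Q_\lambda}\ \mathbb E_\phi e^{-2A+B_\lambda+Q_\lambda}}.\tag{6}$$

Put $Q=Q_{1/2}$ and

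$$R=|\sigma(U)-\gamma|+\mathbb E_\phi[e^{-A};\theta\notin U]+\mathbb E_\phi[1-e^{-B-Q}]+\mathbb E_\phi[e^Q-1].$$

For $\lambda\in[C_2/d,1/2]$, Step 4 gives

$$\mathbf 1_U(\theta)\le e^{-2A+B_\lambda+Q_\lambda}\le e^{-A}+e^Q-1.$$

The three expectations in (6) are thus within $R$ of $\gamma$, $1$ and $\gamma$, respectively, simultaneously for all such $\lambda$.

By Steps 1–3 and Lemma 1, $\limsup_{d\to\infty}\mathbb ER$ can be made arbitrarily small by choosing first $\kappa$ and then $C_2$ large. For each large $d$, take a realization with $R\le\mathbb ER$. Then (6) is uniformly close to $\gamma$, and in particular lies in $[\alpha,\beta]$. $\square$

## Appendix F. Proof of Theorem 4

(a) Assume $N\ge1$. Write $m=m(\lambda_N)$, $I_i=I(\lambda_i)$ and $\ell=8\log(\beta/\alpha)$. Theorem 2(b), applied at $s_i$, gives

$$(\lambda_i-\lambda_{i-1})(I_{i-1}-I_i)\ge\ell,\qquad i=1,\dots,N.\tag{7}$$

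Theorem 2(a) gives

$$\sqrt{I_i}-\sqrt{I_N}\le\frac2{\beta\sqrt{\lambda_i}}.\tag{8}$$

Theorem 3(a) gives $1<\lambda_N/s_1\le C_1m$. Hence $\lambda_1,\dots,\lambda_N$ lie in at most $1+\log_4(C_1m)$ of the intervals $(4^{-j-1}\lambda_N,4^{-j}\lambda_N]$, $j\ge0$.

Suppose that the $j$th interval contains exactly $\lambda_i,\dots,\lambda_{i+N_j}$ among these points. Take square roots in (7), sum over the $N_j$ gaps and apply Cauchy-Schwarz. This gives

$$\ell N_j^2\le(\lambda_{i+N_j}-\lambda_i)(I_i-I_{i+N_j})\le3\lambda_i(I_i-I_N).$$

Using $I_i-I_N\le2\sqrt{I_i}(\sqrt{I_i}-\sqrt{I_N})$ and then (8) twice,

$$\ell N_j^2\le\frac{12}\beta\sqrt{\lambda_iI_i}\le\frac{12}\beta\Big(2^{-j}\sqrt m+\frac2\beta\Big).$$

Summing $1+N_j$ over the occupied intervals yields

$$N\le C\{m^{1/4}+1+\log_4(C_1m)\}$$

for some $C=C(\alpha,\beta)$. Since $C_1m\ge1$, the right side is at most $C_3m^{1/4}$. Finally, $m\le d$ by Proposition 1(b).

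(b) Apply Proposition 3 with $\delta=\log(1/\beta)$ and $q=d-1$. Choose $b>0$ with $e^\delta/G(2b)\le\alpha$, and set

$$a(t)=b\{1-\cos(\omega t_+)\},\qquad\omega=(\varepsilon\sqrt q/b)^{1/2}.$$

Then $a'$ is $\varepsilon\sqrt q$-Lipschitz. On $[0,1/2]$ we have $\rho\ge\beta$ wherever $a=0$, and $\rho\le\alpha$ wherever $a=2b$. The period of the oscillation is less than $7/\omega$, so the curve makes at least $\omega/14-2$ returns. This is at least $c\,d^{1/4}$ for large $d$. $\square$

## References

Alonso-Gutiérrez, D., Hernández Cifre, M. A., and Yepes Nicolás, J. (2021). Further inequalities for the (generalized) Wills functional. *Communications in Contemporary Mathematics*, 23. arXiv:1912.07993.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389.

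Brosse, N., Durmus, A., Moulines, É., and Pereyra, M. (2017). Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. In *Conference on Learning Theory*.

Durmus, A., Moulines, É., and Pereyra, M. (2018). Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. *SIAM Journal on Imaging Sciences*, 11:473–506.

Habring, A., Falk, A., Zach, M., and Pock, T. (2025). Diffusion at absolute zero: Langevin sampling using successive Moreau envelopes. arXiv:2503.22258.

Kong, A. (1992). A note on importance sampling using standardized weights. Technical Report 348, Department of Statistics, University of Chicago.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807. Springer.

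Pereyra, M. (2016). Proximal Markov chain Monte Carlo algorithms. *Statistics and Computing*, 26:745–760.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.

Schneider, R. (2014). *Convex Bodies: The Brunn-Minkowski Theory*, second edition. Cambridge University Press.

Shukla, A., Vats, D., and Chi, E. C. (2025). MCMC importance sampling via Moreau-Yosida envelopes. arXiv:2501.02228.

Sun, Q. (2026). High-accuracy sampling by smoothing and terminal rejection. arXiv:2612.42296.

Xin, Y. and Zhang, Z. (2026). Active-trace complexity bounds for Moreau–Yosida unadjusted Langevin sampling. arXiv:2608.13467.
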